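# Initial Sequence Estimators for Parallel MCMC without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial sequence estimators supply the default standard errors in widely used Markov chain Monte Carlo (MCMC) software, yet their published guarantee is a one-sided limit for a fixed chain. We develop a finite-sample theory for $M$ stationary chains of length $n$ and bounded functions. The main bound holds for every reversible kernel, with no assumption on mixing. It implies that the standard error reported by the globally-centered estimator is accurate to order $\sqrt{\log\min(M,n)}/M$ whenever the effective sample size is at most the number of draws. This rate is exact. Thus $M$ chains certify effective sample sizes up to order $M^2/\log M$, while no method can certify more than order $M^2$. The estimator is uniformly consistent if and only if $M/(n\log n)\to\infty$. For positive kernels it also adapts to an unknown relaxation time, and is minimax optimal up to logarithms for any number of chains. The main bound extends, free of dimension, to a fast multivariate estimator. The multi-chain rule used in Stan is never uniformly consistent, and we determine its worst-case error for positive kernels.

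## 1 Introduction

An MCMC estimate is only as useful as the standard error reported with it. Let $P$ be a Markov kernel that is reversible with respect to a distribution $\pi$ on $\mathcal X$, and suppose we want $\theta=\mathbf E_\pi g(X)$ for some $g:\mathcal X\to\mathbb R^d$. From $M$ independent chains of length $n$, giving $N=Mn$ draws in all, the usual estimator is

$$\bar{\bar g}=\frac1N\sum_{m=1}^M\sum_{t=1}^n g(X_t^{(m)}).$$

Let $\zeta_j$ be the lag-$j$ auto-covariance matrix. For stationary chains the covariance of $\bar{\bar g}$ is exactly $\Sigma_n/N$, where

$$\Sigma_n=\sum_{|j|<n}\Big(1-\frac{|j|}{n}\Big)\zeta_j .$$

When the chains mix well, $\Sigma_n$ is close to the covariance $\Sigma$ in the Markov chain central limit theorem. When they do not, $\Sigma$ may be much larger or infinite, and it is $\Sigma_n$ that measures the Monte Carlo error.

The initial sequence estimator (ISE) of Geyer (1992) adds pairs of sample auto-covariances until a pair is no longer positive. It needs no tuning. Kosorok (2000) and Dai and Jones (2017) gave multivariate versions, and a multi-chain version underlies the effective sample size in Stan (Vehtari et al., 2021). Banerjee and Vats (2024) introduced a globally-centered ISE for parallel chains, using the auto-covariances of Agarwal and Vats (2022). They also proposed a fast covariance-correlation extension, and noted that the Stan version had no theory.

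The guarantees proved for these estimators say that, for a fixed chain, the limit inferior as $n\to\infty$ is at least the true variance or generalized variance. Berg and Song (2023) and Flegal and Kurtz-Garcia (2024) comment on how little else is known. Such a limit gives no run length at which the estimate can be believed. It also says nothing about chains that have failed to mix, which are the reason for global centering. Finite-sample results for other methods assume quantitative control of mixing (Gyori and Paulin, 2012; Brown, 2024).

We show that reversibility alone controls the error of the globally-centered ISE. There are two reasons. The noise in a sample auto-covariance pair is bounded in terms of the variance being estimated, however slowly the chain moves. In addition, the monotonicity that Geyer proved for the population pairs holds approximately for the sample pairs, even when these are far from their population values.

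Section 2 defines the estimators. Section 3 gives a bound for arbitrary reversible kernels, and a second bound that improves with the speed of mixing. Section 4 gives lower bounds and the exact number of chains needed for uniform consistency. Section 5 treats the Stan and covariance-correlation estimators.

## 2 Initial Sequence Estimators

The following is assumed throughout.

**Assumption 1.** The kernel $P$ is $\pi$-reversible, the chains are independent and stationary, and $|g|\le1$ in Euclidean norm. The length $n\ge2$ is even.

We do not assume irreducibility, aperiodicity or a central limit theorem. We call $P$ *positive* if its spectrum on $L^2(\pi)$ is nonnegative. Lazy chains, random scan Gibbs samplers, hit-and-run and slice samplers are examples (Rudolf and Ullrich, 2013).

### 2.1 Univariate Estimators

For $d=1$, write $\gamma_j$ and $\sigma_n^2$ for $\zeta_j$ and $\Sigma_n$. The standard error and the effective sample size are

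$$\mathrm{se}=\sigma_n/\sqrt N,\qquad \mathrm{ESS}=\gamma_0/\mathrm{se}^2 .$$

The condition $\sigma_n^2\ge\gamma_0$ means that $\mathrm{ESS}\le N$. It holds for every positive kernel. Define

$$\hat\gamma_j=\frac1N\sum_{m=1}^M\sum_{t=1}^{n-j}\big(g(X_t^{(m)})-\bar{\bar g}\big)\big(g(X_{t+j}^{(m)})-\bar{\bar g}\big),\qquad \hat\Gamma_k=\hat\gamma_{2k}+\hat\gamma_{2k+1},$$

with empty sums equal to zero. Let $k_n$ be the largest integer below $n/2$ such that $\hat\Gamma_k>0$ for $1\le k\le k_n$. The globally-centered ISE (G-ISE) of Banerjee and Vats (2024) is

$$\hat\sigma^2=-\hat\gamma_0+2\sum_{k=0}^{k_n}\hat\Gamma_k. \tag{1}$$

For $M=1$ this is Geyer's initial positive sequence estimator. Put $\hat\sigma=\sqrt{\max(\hat\sigma^2,0)}$ and $\widehat{\mathrm{se}}=\hat\sigma/\sqrt N$.

### 2.2 A Multivariate Estimator

For general $d$, define $\hat\zeta_j$ like $\hat\gamma_j$, using outer products. Let $\hat Z_k$ be the symmetric part of $\hat\zeta_{2k}+\hat\zeta_{2k+1}$. Put $\hat\Gamma_k=\operatorname{tr}\hat Z_k$, define $k_n$ as before, and set

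$$\hat\Sigma_{\rm tr}=-\hat\zeta_0+2\sum_{k=0}^{k_n}\hat Z_k .$$

The population pairs are positive semi-definite, so a small trace makes the whole matrix small. One scalar stopping rule therefore serves all directions. For $d=1$ we recover (1).

**Algorithm 1** (trace ISE).

1. Compute $y_t^{(m)}=g(X_t^{(m)})-\bar{\bar g}$. Cost: $\mathcal O(Nd)$.
2. Compute all $\hat\Gamma_k$ by coordinate-wise fast Fourier transforms, and find $k_n$. Cost: $\mathcal O(Nd\log n)$.
3. Compute $w_t^{(m)}=\sum_{|t'-t|\le2k_n+1}y_{t'}^{(m)}$ from cumulative sums. Cost: $\mathcal O(Nd)$.
4. Return $\hat\Sigma_{\rm tr}=N^{-1}\sum_{m,t}y_t^{(m)}w_t^{(m)\top}$. Cost: $\mathcal O(Nd^2)$.

No determinants are needed, and the cost does not depend on $k_n$. Replacing any negative eigenvalues by zero can only reduce the Frobenius error.

## 3 Finite-Sample Accuracy

Below, $C_\delta$ denotes a constant that depends only on $\delta\in(0,1)$, and $a\wedge b=\min(a,b)$.

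**Theorem 1.** *Let $M\ge2$, and put*

$$s^2=\operatorname{tr}(\Sigma_n+\zeta_0),\qquad \Delta=\sqrt{\frac{n\log(M\wedge n)}{M}} .$$

*With probability at least $1-\delta$,*

$$\|\hat\Sigma_{\rm tr}-\Sigma_n\|_{\rm F}\le C_\delta\,(s\Delta+\Delta^2).$$

*In particular, if $d=1$ and $\sigma_n^2\ge\gamma_0$, then with probability at least $1-\delta$,*

$$|\widehat{\mathrm{se}}-\mathrm{se}|\le C_\delta\,\frac{\sqrt{\log(M\wedge n)}}{M}. \tag{2}$$

*Proof.* See Appendix B.1.

The right side of (2) involves nothing about the kernel. A reported standard error that is large compared with $\sqrt{\log M}/M$ is therefore reliable in relative terms, even if no chain has left the mode in which it started.

**Corollary 1.** *Consider any sequence of problems $(P,g,M,n)$ with $d=1$, $M\ge2$ and $\sigma_n^2\ge\gamma_0>0$. If*

$$\mathrm{ESS}=o\Big(\frac{\gamma_0M^2}{\log(M\wedge n)}\Big),$$

*then $\widehat{\mathrm{se}}/\mathrm{se}\to1$ in probability and $(\bar{\bar g}-\theta)/\widehat{\mathrm{se}}\overset d\to\mathrm N(0,1)$.*

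*Proof.* The condition says that $M\,\mathrm{se}/\sqrt{\log(M\wedge n)}\to\infty$, so (2) gives the first claim. The $M$ chain means are independent, identically distributed and bounded, with variance $M\,\mathrm{se}^2$. The Berry–Esseen bound for their average is thus of order $1/(M\,\mathrm{se})$, which tends to zero. ∎

The stopping rule can inspect order $n$ pairs, and one accidental negative value stops it. Even so, (2) does not deteriorate as $n\to\infty$. This comes from the following sample version of Geyer's monotonicity. Let $\tilde\Gamma_k$ be $\hat\Gamma_k$ with $\theta$ in place of $\bar{\bar g}$.

**Proposition 1.** *There is an absolute constant $C$ such that, for all $M\ge1$ and $1\le h\le n$,*

$$\mathbf E\max_{0\le k\le l\le k+h}(\tilde\Gamma_l-\tilde\Gamma_k)\le C\,(h/n)^{1/8}.$$

*Proof.* See Appendix A.

The sample variance of the chain means, as used by Gelman and Rubin (1992), also estimates $\mathrm{se}$ to order $1/M$ (Maurer and Pontil, 2009). However, it has only $M-1$ degrees of freedom, however long the chains are. The G-ISE does better when mixing permits. The next result replaces $M$ by the total number of relaxation times in the sample, although the estimator does not know this number.

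**Theorem 2.** *Let $d=1$ and $M\ge1$. Suppose that the spectrum of $P$ on mean-zero functions lies in $[0,1-1/\tau]$, for an integer $1\le\tau\le n/2$. Put $M_\tau=Mn/\tau$. With probability at least $1-\delta$,*

$$-C_\delta\frac{(\log M_\tau)^{1/2}}{M_\tau}\le\widehat{\mathrm{se}}-\mathrm{se}\le C_\delta\frac{(\log M_\tau)^{3/2}}{M_\tau}.$$

*Proof.* See Appendix B.2.

**Remark 1.** The left inequality is a quantitative form of the conservativeness theorems of Geyer (1992) and Banerjee and Vats (2024). It shows that relative underestimation is negligible once $N\gg\tau^2\log(M_\tau)/\sigma_n^2$.

**Remark 2.** Theorem 2 extends to chains started from a distribution $\nu$, after a burn-in of at least $(\tau/2)\log\{M\chi^2(\nu\|\pi)\}$ steps. The joint density of the retained draws with respect to the stationary law then has second moment at most $(1+1/M)^M\le e$. By Cauchy–Schwarz, the same bounds, with $\mathrm{se}$ still denoting the stationary value, fail with probability at most $\sqrt{e\delta}$.

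**Remark 3.** For positive $P$ and unbounded $g\in L^2(\pi)$, choose $B$ with $N\pi(|g|>B)\le\delta$ and apply the results to $g\mathbf 1\{|g|\le B\}/B$. The truncation changes the data with probability at most $\delta$. It changes $\mathrm{se}$ by at most $\|g\mathbf 1\{|g|>B\}\|_{L^2(\pi)}/\sqrt M$.

## 4 Optimality and the Number of Chains

In this section $d=1$, and $c>0$ is an absolute constant.

**Theorem 3.**

*(a) Let $\tau\in[1,\infty]$ and $M_\tau=M\max(1,n/\tau)$. For any estimator $T$ computed from the trajectories, there is a three-state chain, with spectrum on mean-zero functions in $[0,1-1/\tau]$, for which*

$$\Pr\big(|T-\mathrm{se}|\ge c/M_\tau\big)\ge1/4 .$$

*(b) Let $M\wedge n\to\infty$. There are positive four-state chains and functions with $\sigma_n^2\ge\gamma_0\ge1/4$ for which, with probability tending to one,*

$$\mathrm{se}-\widehat{\mathrm{se}}\ge c\,\frac{\sqrt{\log(M\wedge n)}}{M}\qquad\text{and}\qquad\frac{\widehat{\mathrm{se}}}{\mathrm{se}}\le1-c\,(1\wedge\Delta).$$

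*Proof.* See Appendix B.3.

Part (a) shows that the G-ISE is minimax optimal up to logarithms, simultaneously over relaxation times. Part (b) shows that the rate in (2) is exact, including its logarithm. For $n\ge M$, the chain in (b) has ESS of order $M^2/\log M$, so the range of ratio consistency in Corollary 1 cannot be enlarged.

The example in (b) hides a weak slow component beneath the noise of a fast one. This danger of automatic truncation is familiar in lattice simulation (Schaefer et al., 2011). Theorem 1 shows that no reversible chain with $\mathrm{ESS}\le N$ is worse by more than a constant factor.

Call an estimator $V$ *uniformly consistent* along a sequence of pairs $(M,n)$, with $M\ge2$, if for every $\epsilon>0$

$$\sup\Pr\big(|V/\sigma_n^2-1|>\epsilon\big)\to0 .$$

The supremum is over all $(P,g)$ that satisfy Assumption 1 and have $\sigma_n^2\ge1/4$.

**Corollary 2.** *The G-ISE is uniformly consistent if and only if $M/(n\log n)\to\infty$.*

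*Proof.* If $M/(n\log n)\to\infty$, then $\Delta\to0$. Since $s^2\le5\sigma_n^2$, Theorem 1 gives uniform consistency.

Otherwise, pass to a subsequence on which $M\le Cn\log n$ and either $M\wedge n\to\infty$ or $M$ is bounded. In the first case $\Delta$ is bounded away from zero, and Theorem 3(b) applies. In the second, take a *frozen sign*: a uniform variable $F\in\{-1,1\}$ that never moves, with $g=F$. Then $\sigma_n^2=n$, but $\hat\sigma^2=0$ with probability at least $2^{1-M}$. ∎

**Remark 4.** No method can certify an ESS beyond order $M^2$. Given any chain, adjoin a frozen sign as a separate mode of mass $1/(2M)$. The two sets of output can be coupled to agree with probability at least $1/2$. The new chain has $\mathrm{se}^2\ge1/(2M^2)$, and so $\mathrm{ESS}\le2M^2$.

**Remark 5.** Reducibility is inessential in our examples. Redrawing from $\pi$ with probability $\alpha>0$ at each step gives a uniformly ergodic reversible chain. Both $\Sigma_n$ and the law of a trajectory are continuous at $\alpha=0$.

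## 5 Other Estimators for Parallel Chains

### 5.1 The Stan Estimator

We use the form of the Stan rule given by Banerjee and Vats (2024), without chain splitting, rank normalization or monotone smoothing. Let $\bar g^{(m)}$, $s_m^2$ and $\hat\gamma_j^{(m)}$ be the mean, the unbiased sample variance and the sample auto-covariance of chain $m$. The last is centered at $\bar g^{(m)}$ and has divisor $n$. Put

$$\widehat B=\frac n{M-1}\sum_m(\bar g^{(m)}-\bar{\bar g})^2,\qquad\widehat W=\frac1M\sum_ms_m^2,\qquad\hat\gamma_j^{\rm S}=\frac{\widehat B-\widehat W}n+\frac1M\sum_m\hat\gamma_j^{(m)} .$$

Let $\hat\sigma^2_{\rm STAN}$ be the result of applying the rule (1) to $\hat\gamma_j^{\rm S}$, $0\le j<n$.

**Theorem 4.** *Let $d=1$, $M\ge2$, and let $P$ be positive. With probability at least $1-\delta$,*

$$\frac12\Big(1-\frac3n\Big)\sigma_n^2-C_\delta(\sigma_n\Delta+\Delta^2)\le\hat\sigma^2_{\rm STAN}\le2\sigma_n^2+C_\delta(\sigma_n\Delta+\Delta^2).$$

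*Neither of the constants $1/2$ and $2$ can be improved. The estimator is not uniformly consistent along any sequence of pairs $(M,n)$.*

*Proof.* See Appendix B.4.

Thus, with arbitrarily many chains, the Stan rule can still be wrong by a factor of two in either direction. Global centering removes this error.

### 5.2 The Covariance-Correlation Estimator

The covariance-correlation estimator of Banerjee and Vats (2024) combines marginal G-ISEs with the correlation matrix of globally-centered batch means. It has no analogue of Theorem 1 when the batch size $b$ is small relative to $n$.

To see this, let $\xi_t$ be independent uniform signs, and let $F_1,F_2$ be independent frozen signs. Take

$$g=\tfrac13(\xi+aF_1,\ \xi+aF_2),\qquad a^2=(nb)^{-1/2}.$$

Then $9\Sigma_n=\mathbf{11}^\top+a^2nI$. With $x=\sqrt{b/n}$, the true correlation is $x/(1+x)$. As $M\to\infty$, batch means converges to $\Sigma_b$, whose correlation is $1/(1+x)$. The marginal G-ISEs are consistent by Theorem 1. The ratio of the estimated to the true determinant therefore tends to

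$$\frac{x(2+x)}{1+2x}\le2\sqrt{b/n}.$$

For the recommended $b\propto n^{1/3}$ this is of order $n^{-1/3}$. In the same example, $\hat\Sigma_{\rm tr}\to\Sigma_n$ in probability.

## 6 Discussion

The globally-centered ISE does two jobs without tuning. When the chains fail to mix, it matches the worst-case accuracy of the between-chain variance up to a factor $\sqrt{\log(M\wedge n)}$. When a positive kernel mixes well, it uses the whole sample at nearly the minimax rate.

Some limitations remain. We have not optimized the constants, so the results give orders of magnitude and not numerical thresholds. Theorem 1 uses stationary starts, and some condition on the starts is necessary, since chains confined to one mode cannot reveal another. Theorems 2 and 4 assume a positive kernel. We also do not know whether the exponent $3/2$ in the overestimation bound of Theorem 2 can be reduced to $1/2$.

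## Appendix A: Sample Auto-Covariances of a Reversible Chain

The letters $c$ and $C$ denote absolute constants that may change between lines. We write $X=O_P(y)$ if $\Pr(|X|>C_\delta y)\le\delta$ for every $\delta$. The norm $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean or Frobenius length.

Put $f=g-\theta$, $Y_t=f(X_t)$ and $\bar Y=\bar{\bar g}-\theta$. Put $\gamma_j=\operatorname{tr}\zeta_j$ and $\Gamma_k=\gamma_{2k}+\gamma_{2k+1}$. Then $|f|\le2$ and $\gamma_0\le1\wedge s^2$. A tilde in place of a hat means centering at $\theta$. Let $\bar Z_k=\mathbf E\tilde Z_k$ and $\bar\Gamma_k=\operatorname{tr}\bar Z_k$. These vanish for $k\ge n/2$, and otherwise

$$\bar Z_k=\Big(1-\frac{2k+1}n\Big)(\zeta_{2k}+\zeta_{2k+1})+\frac1n\zeta_{2k}.$$

By the spectral theorem, $\zeta_{2k}$ and $\zeta_{2k}+\zeta_{2k+1}$ are positive semi-definite and nonincreasing in $k$. Hence so is $\bar Z_k$, and $\bar\Gamma_k\le2$. Moreover,

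$$\Sigma_n=-\zeta_0+2\sum_k\bar Z_k,\qquad2\sum_k\bar\Gamma_k=s^2,\qquad\sum_{k<n}\Gamma_k\le4s^2. \tag{3}$$

The last bound holds because $\Gamma_k$ is nonincreasing and $\bar\Gamma_k\ge\Gamma_k/2$ for the first $\lceil n/4\rceil$ indices.

The first lemma is a form of a moment inequality of Rio; see Dedecker and Doukhan (2003).

**Lemma 1.** *If $\xi_1,\dots,\xi_n$ are real, adapted to $(\mathcal F_t)$ and bounded by $B$, then*

$$\Big\|\sum_t\xi_t\Big\|_4^2\le12B\sum_{i\le t}\|\mathbf E(\xi_t\mid\mathcal F_i)\|_2 .$$

*Proof.* Let $S_t$ be the partial sums and $A=\max_t\|S_t\|_4$. By convexity,

$$S_r^4\le4\sum_{t\le r}S_t^3\xi_t=4\sum_{i\le t\le r}(S_i^3-S_{i-1}^3)\xi_t .$$

Also $|S_i^3-S_{i-1}^3|\le\frac32B(S_i^2+S_{i-1}^2)$, which has $L^2$ norm at most $3BA^2$. Condition each term on $\mathcal F_i$, apply Cauchy–Schwarz, maximize over $r$, and divide by $A^2$. ∎

For the rest of this appendix take $M=1$. For bounded vector-valued functions $a$ and $b$, define

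$$\Lambda_l(a,b)=\frac1n\sum_{t=1}^{n-l}a(X_t)\cdot b(X_{t+l}),$$

where the dot is either the inner or the outer product. We use forward and backward martingales, in the spirit of Lyons and Zheng (1988).

**Lemma 2.** *Let $D=\Lambda_{l+j}(a,b)-\Lambda_l(a,P^jb)$. For the inner product,*

$$\|D\|_4\le C\|a\|_\infty\|b\|_\infty\sqrt{j/n}.$$

*For $j=1$ and either product,*

$$\|D\|_2\le\|a\|_\infty\Big\{n^{-1/2}\big(\|b\|_2^2-\|Pb\|_2^2\big)^{1/2}+n^{-1}\|b\|_2\Big\}.$$

*The same bounds hold for $\Lambda_{l+j}(a,b)-\Lambda_l(P^ja,b)$, with $a$ and $b$ exchanged on the right.*

*Proof.* Apart from at most $j\wedge n$ boundary terms of the form $-a(X_t)\cdot P^jb(X_{t+l})$, the variable $nD$ is the sum of

$$\xi_t=a(X_t)\cdot\{b(X_{t+l+j})-P^jb(X_{t+l})\}.$$

With $\mathcal F_t=\sigma(X_1,\dots,X_{t+l+j})$, we have $\mathbf E(\xi_t\mid\mathcal F_i)=0$ for $t\ge i+j$. Lemma 1 gives the first bound. For $j=1$ the $\xi_t$ are orthogonal, which gives the second. Time reversal gives the last claim. ∎

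Negative eigenvalues can make individual auto-covariances noisy even when their pairs are not. To exploit this cancellation, we replace a pair by one auto-covariance of an approximate square root $(I+P)^{1/2}f$. Defining the root by its power series, as in Derriennic and Lin (2001), keeps it bounded.

**Lemma 3.** *There is a function $u$ with $\|u\|_\infty\le4$ and $\|P^ku\|_2^2\le\Gamma_k+\gamma_0/n$ for all $k$, such that*

$$R_l=\Lambda_l(f,f)+\Lambda_{l+1}(f,f)-\Lambda_l(u,u)$$

*satisfies $\|R_l\|_2\le C\sqrt{\gamma_0/n}$ for either product, and $\|R_l\|_4\le Cn^{-1/2}\log n$ for the inner product.*

*Proof.* Write $\varphi(x)=\sqrt{1+x}=\sum_jc_jx^j$. For $j\ge1$ the $c_j$ alternate in sign. Their absolute values decrease, are at most $Cj^{-3/2}$, and sum to one. Set $r=1-1/n$ and $u=\varphi(rP)f$. Then $\|u\|_\infty\le4$ and

$$\|P^ku\|_2^2=\gamma_{2k}+r\gamma_{2k+1}\le\Gamma_k+\gamma_0/n .$$

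Consider the power series

$$H(x,y)=\frac{\varphi(y)}{\varphi(x)+\varphi(y)}=\varphi(y)\frac{\varphi(y)-\varphi(x)}{y-x}=\sum_{i,j}h_{ij}x^iy^j .$$

The coefficient of $x^i$ is $\varphi(y)\psi_i(y)$, where $\psi_i(y)=\sum_{j\ge0}c_{i+j+1}y^j$. Let $\|\cdot\|_W$ be the sum of the absolute values of the coefficients. Then

$$\|\psi_i\|_W\le C(i+1)^{-1/2},\qquad\|(1+y)\psi_i\|_W=2|c_{i+1}|\le C(i+1)^{-3/2}.$$

Since $\varphi(y)=\sum_{j\ge1}|c_j|\{1-(-y)^j\}$, it follows that

$$\sum_j|h_{ij}|\le\sum_{j\ge1}|c_j|\min\big\{2\|\psi_i\|_W,\ j\|(1+y)\psi_i\|_W\big\}\le\frac C{i+1}.$$

The identity $H(x,y)+H(y,x)=1$ then gives $\sum_i|h_{ij}|\le C/(j+1)$. Also $\sum_{i,j}|h_{ij}|r^{i+j}\le C\log n$.

Now $1+y-\varphi(x)\varphi(y)=(y-x)H(x,y)$. Therefore

$$\Lambda_l(f,(I+rP)f)-\Lambda_l(u,u)=\sum_{i,j}h_{ij}r^{i+j+1}\big\{\Lambda_l(P^if,P^{j+1}f)-\Lambda_l(P^{i+1}f,P^jf)\big\}.$$

Put $d_i^2=\|P^if\|_2^2-\|P^{i+1}f\|_2^2$, so that $\sum_id_i^2\le\gamma_0$. Compare both terms in braces with $\Lambda_{l+1}(P^if,P^jf)$. By Lemma 2, their difference has $L^4$ norm at most $C/\sqrt n$, and $L^2$ norm at most

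$$2(d_i+d_j)/\sqrt n+4\sqrt{\gamma_0}/n .$$

Since $\sum_id_i/(i+1)\le C\sqrt{\gamma_0}$, the series obeys the two stated bounds. The remaining part of $R_l$ is

$$\Lambda_{l+1}(f,f)-\Lambda_l(f,Pf)+n^{-1}\Lambda_l(f,Pf),$$

which obeys them by Lemma 2. ∎

**Lemma 4.** *For one chain, $\mathbf E\|\tilde Z_k\|_{\rm F}^2$ and $\mathbf E\tilde\Gamma_k^2$ are both at most $C(s^2/n+\bar\Gamma_k)$.*

*Proof.* Let $l=2k<n$ and $\xi_t=u(X_t)\cdot u(X_{t+l})$. In $\langle\xi_t,\xi_{t+h}\rangle$, each of the two outer times is at distance $h\wedge l$ from the nearer middle time. Given the two middle states, the outer factors are independent. By reversibility, their conditional means are both values of $P^{h\wedge l}u$. Hence

$$|\mathbf E\langle\xi_t,\xi_{t+h}\rangle|\le\|u\|_\infty^2\|P^{h\wedge l}u\|_2^2. \tag{4}$$

Summing over pairs of times gives

$$\|\Lambda_l(u,u)\|_2^2\le\frac{32}n\sum_{h<n}\|P^hu\|_2^2+16\Big(1-\frac ln\Big)\|P^lu\|_2^2 .$$

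Since $n-l\ge2$, we have $(1-l/n)\Gamma_l\le(1-l/n)\Gamma_k\le2\bar\Gamma_k$. The result follows from (3) and Lemma 3. ∎

**Proof of Proposition 1.** By convexity of the maximum, it suffices to take $M=1$. Use the inner product and put $A_k=\Lambda_{2k}(u,u)$. By Lemma 3,

$$\mathbf E\max_k|\tilde\Gamma_k-A_k|\le Cn^{1/4}n^{-1/2}\log n\le Cn^{-1/8}.$$

Fix $1\le j\le n$. For $k=ij<n/2$, let $D_{ij}=(A_{k+j}-A_k)_+$. We bound $D_{ij}$ in two ways.

First, two applications of Lemma 2 show that $A_k$ differs from $n^{-1}\sum_t|P^ku(X_t)|^2$ by at most $C\sqrt{k/n}$ in $L^4$. The same holds with $k+j$ in place of $k$. Put $\phi=|P^ku|^2$. Jensen's inequality gives $|P^{k+j}u|^2\le P^j\phi$. By Lemma 2, $\Lambda_0(1,P^j\phi)$ is within $C\sqrt{j/n}$ in $L^4$ of $\Lambda_j(1,\phi)$, which is at most $\Lambda_0(1,\phi)$. Thus

$$\|D_{ij}\|_4^2\le C(i+1)j/n. \tag{5}$$

Second, put $w=(P^{2j}-I)u$. By Lemma 2, $A_{k+j}-A_k$ is within $C\sqrt{j/n}$ in $L^4$ of $\Lambda_{2k}(u,w)$. Since $x^a(1-x^{2j})\le2j/(a+2j)$ on $[0,1]$, the spectral theorem gives $\|P^aw\|_2\le Cj/(j+a)$. Take $\xi_t=u(X_t)\cdot w(X_{t+2k})$ and $\mathcal F_t=\sigma(X_1,\dots,X_{t+2k})$. The Markov property gives

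$$\|\mathbf E(\xi_{t+a}\mid\mathcal F_t)\|_2\le4\|P^{a\wedge2k}w\|_2 .$$

Lemma 1 now yields

$$\|D_{ij}\|_4^2\le C\Big\{\frac jn\log\frac{3n}j+\frac1{i+1}\Big\}. \tag{6}$$

Use (5) when $i+1\le\sqrt{n/j}$, and (6) otherwise. This gives $\sum_i\mathbf ED_{ij}^4\le C(j/n)^{1/2}$, and hence $\mathbf E\max_iD_{ij}\le C(j/n)^{1/8}$.

Every integer interval of length at most $h$ is a union of dyadic intervals, with at most two of each length. Summing the last bound over $j=1,2,4,\dots$ up to $h$ completes the proof. ∎

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

Put $L=\log(M\wedge n)$ and

$$\eta=\frac{s\Delta+\Delta^2}n=s\sqrt{\frac LN}+\frac LM .$$

*Estimation error.* Changing the center from $\theta$ to $\bar{\bar g}$ changes every auto-covariance by at most $C|\bar Y|$, in both Frobenius norm and trace. Also $\mathbf E|\bar Y|^2\le s^2/N$, and $\|\tilde\zeta_0-\zeta_0\|_2\le2s/\sqrt M$. Independence of the chains, Lemma 4, Cauchy–Schwarz and (3) give

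$$\begin{aligned}\mathbf E\Big\{\|\hat\zeta_0-\zeta_0\|_{\rm F}+\sum_k\|\hat Z_k-\bar Z_k\|_{\rm F}\Big\}&\le C\sum_{k<n/2}\sqrt{\frac{s^2/n+\bar\Gamma_k}M}+\frac{Cns}{\sqrt N}\\&\le Cs\sqrt{n/M}.\end{aligned} \tag{7}$$

The same bound holds with tildes.

*Truncation error.* Let $h=\max(1,\lfloor n/M^8\rfloor)$. There are at most $n\wedge2M^8$ multiples of $h$ in $[0,n/2)$. Each $\tilde\Gamma_l$ averages $M$ independent variables bounded by $8$. By Lemma 4, Bernstein's inequality and a union bound, with probability at least $1-\delta$,

$$|\tilde\Gamma_l-\bar\Gamma_l|\le C_\delta\Big(\sqrt{\bar\Gamma_lL/M}+\eta\Big)\quad\text{for all multiples $l$ of $h$}. \tag{8}$$

In particular, $\tilde\Gamma_l\ge\bar\Gamma_l/2-C_\delta\eta$ at these points.

Let $\kappa=k_n+1$, so that $\hat\Gamma_\kappa\le0$. Let $l$ be the first multiple of $h$ with $l\ge\kappa$. If $h=1$ then $l=\kappa$. Otherwise, Proposition 1 gives $\tilde\Gamma_l\le\tilde\Gamma_\kappa+O_P(1/M)$. In either case,

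$$\tilde\Gamma_l\le C|\bar Y|+O_P(1/M)=O_P(\eta),$$

and so $\bar\Gamma_l=O_P(\eta)$ by (8). The $\bar Z_k$ are positive semi-definite and nonincreasing. Therefore

$$\Big\|\sum_{k\ge\kappa}\bar Z_k\Big\|_{\rm F}\le\sum_{k\ge\kappa}\bar\Gamma_k\le2(h-1)+n\bar\Gamma_l=O_P(n\eta).$$

Together with (3) and (7), this proves the first claim.

For the second, $s^2\le2\sigma_n^2$, so $|\hat\sigma^2-\sigma_n^2|=O_P(\sigma_n\Delta+\Delta^2)$. If $\sigma_n\ge\Delta$, dividing by $\sigma_n$ gives $|\hat\sigma-\sigma_n|=O_P(\Delta)$. If $\sigma_n<\Delta$, both $\hat\sigma$ and $\sigma_n$ are $O_P(\Delta)$. Finally, $\Delta/\sqrt N=\sqrt L/M$. ∎

### B.2 Proof of Theorem 2

In this subsection only, put

$$\rho=1-1/\tau,\qquad L=\log M_\tau,\qquad\Delta=\tau\sqrt{L/N},\qquad\sigma^2=\sum_{j\in\mathbb Z}\gamma_j .$$

We must show that $\sigma_n-O_P(\Delta)\le\hat\sigma\le\sigma_n+O_P(L\Delta)$. We may assume $\sigma>0$, since otherwise $f=0$.

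Positivity gives $0\le\gamma_{j+1}\le\rho\gamma_j$, and $\rho^\tau\le e^{-1}$. It follows that

$$\sigma^2\le2\tau,\qquad\sum_{j\ge a}\gamma_j\le\rho^a\sigma^2,\qquad\sum_{|j|\le\tau}\gamma_j\ge\frac{\sigma^2}2,\qquad\frac{\sigma^2}4\le\sigma_n^2\le\sigma^2 .$$

Put $p_a=\|P^af\|_2=\sqrt{\gamma_{2a}}$. Then $\sum_ap_a^2\le\sigma^2$ and $\sum_ap_a\le2\sum_{a<\tau}p_a\le2\sigma\sqrt\tau$.

**Step 1: covariances.** Consider four ordered times with successive gaps $a_1,a_2,a_3$. By reversibility, the fourth cumulant of $Y$ at these times is

$$\operatorname{Cov}_\pi\big(fP^{a_1}f,\ P^{a_2}(fP^{a_3}f)\big)-\gamma_{a_1+a_2}\gamma_{a_2+a_3}-\gamma_{a_1+a_2+a_3}\gamma_{a_2}.$$

Each term is at most $Cp_{a_1}\rho^{a_2}p_{a_3}$ in absolute value. With one time held fixed, the absolute cumulants therefore sum to at most $C\tau^2\sigma^2$. Now use the identity

$$\operatorname{Cov}(Y_tY_{t+j},Y_{t'}Y_{t'+j'})=\gamma_{t-t'}\gamma_{t+j-t'-j'}+\gamma_{t-t'-j'}\gamma_{t+j-t'}+\text{cumulant}. \tag{9}$$

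For $K\ge1$ it gives

$$\sum_{0\le j,j'\le K}|\operatorname{Cov}(\tilde\gamma_j,\tilde\gamma_{j'})|\le\frac{C(K\sigma^4+\tau^2\sigma^2)}N. \tag{10}$$

Any sum of $r$ distinct terms $Y_t$ has variance at most $r\sigma^2$. Expanding the centering and applying Cauchy–Schwarz gives

$$\mathbf E|\hat\gamma_j-\tilde\gamma_j|\le3\sigma^2/N. \tag{11}$$

**Step 2: concentration.** The next lemma uses the operator method of Lezaud (1998).

**Lemma 5.** *Fix $j\ge0$ and put $w=j+2\tau$. For $t$ in an interval of length $n'$, let $\xi_t$ be a centered function of $(X_t,\dots,X_{t+j})$ with $|\xi_t|\le B$. Suppose that any sum of $r\le w$ consecutive terms has variance at most $rv$. Then the total $S$ over $M$ independent chains satisfies, for $x>0$,*

$$\Pr\big\{|S|>C(\sqrt{Mn'vx}+Bwx)\big\}\le4e^{-x}.$$

*Proof.* Cut the interval into blocks of length $w$, the last possibly shorter, and treat even and odd blocks separately. Let $G$ be the sum over the block starting at $t_0$. For $|\lambda|Bw\le1$, define

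$$A\phi(x)=\mathbf E\{e^{\lambda G}\phi(X_{t_0+w+j})\mid X_{t_0}=x\},\qquad T=P^\tau AP^\tau .$$

For one chain and one parity, the moment generating function is $\langle1,T_1T_2\cdots1\rangle_\pi$.

Decompose $L^2(\pi)$ into constants and mean-zero functions. The constant block of $T$ is $\mathbf Ee^{\lambda G}\le1+\lambda^2\mathbf EG^2$. Each off-diagonal block has norm at most $\|e^{\lambda G}-1\|_2\le2|\lambda|\|G\|_2$. The remaining block has norm at most $e\rho^{2\tau}\le1/2$.

For $a\ge1$, a symmetric $2\times2$ matrix with diagonal $(a,1/2)$ and off-diagonal entry $z$ has norm at most $a+2z^2$. Hence $\|T\|\le1+9\lambda^2\mathbf EG^2$. Each parity thus has moment generating function at most $\exp(9\lambda^2Mn'v)$, and Chernoff's bound completes the proof. ∎

**Step 3: underestimation.** There is nothing to prove if $\sigma<\Delta$. Otherwise, put

$$\eta=\sigma\Delta/\tau,\qquad k_0=\lceil\tau\log(e\sigma/\Delta)\rceil,\qquad h=\max(1,\lfloor\tau/M_\tau^8\rfloor).$$

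Then $\eta\ge L/M_\tau$ and $h\le\tau\le k_0\le C\tau L$. Since $\log(ex)\le x$, we also have $k_0L/N\le2\eta$.

Inequality (4) holds with $f$ in place of $u$ and any lag $j$. Hence Lemma 5 applies to $\xi_t=Y_tY_{t+j}-\gamma_j$, with $n'=n-j$ and $v=C(\sigma^2+w\gamma_j)$. By the arithmetic-geometric mean inequality, with probability at least $1-4e^{-x}$,

$$\tilde\gamma_j\ge\tfrac12\mathbf E\tilde\gamma_j-C\big\{\sigma\sqrt{x/N}+(j+2\tau)x/N\big\}.$$

Apply this to $j=2l$ and $j=2l+1$, for each multiple $l\le2k_0$ of $h$. There are at most $CLM_\tau^8$ such multiples, so we can take $x=C_\delta L$. Fill in between them by Proposition 1, as in Appendix B.1, and use $|\bar Y|=O_P(\eta)$. We obtain a constant $A_\delta$ such that, with probability at least $1-\delta$,

$$\hat\Gamma_k\ge\tfrac12\bar\Gamma_{k+h-1}-A_\delta\eta\qquad(1\le k\le k_0).$$

Let $k_1$ be the largest $k\in[1,k_0]$ with $\bar\Gamma_{k+h-1}>2A_\delta\eta$, or zero if there is none. This index is deterministic, and $k_n\ge k_1$ on the event above. The terms added after $k_1$ are positive. So, on that event, (10) and (11) give

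$$\hat\sigma^2\ge-\hat\gamma_0+2\sum_{k\le k_1}\hat\Gamma_k\ge\sigma_n^2-2\sum_{k>k_1}\bar\Gamma_k-O_P(\sigma\Delta).$$

If $k_1=k_0$, the last sum is at most $\rho^{k_0}\sigma^2\le\sigma\Delta$. Otherwise, since $\bar\Gamma_{k+1}\le\rho^2\bar\Gamma_k$, it is at most

$$2(h-1)+\tau\bar\Gamma_{k_1+h}\le C_\delta\sigma\Delta .$$

As $\sigma\le2\sigma_n$, this proves $\hat\sigma\ge\sigma_n-O_P(\Delta)$.

**Step 4: the truncation time.** Put

$$b=\lceil8\tau^2L/\sigma^2\rceil,\qquad v=\sigma^2\sqrt{b/N}.$$

Then $b\ge4\tau L$, so $\rho^b\le M_\tau^{-4}$. We prove that $k_n=O_P(b)$. For $i\ge1$, define

$$U_i=\frac1b\sum_{0\le j,j'<b}\tilde\Gamma_{2ib+j+j'} .$$

These are sums over disjoint sets of pairs, with weights in $[0,1]$. We claim that there is an absolute constant $C_0$ such that

$$\Pr(|U_i|\le\epsilon v)\le C_0\epsilon \tag{12}$$

whenever $n/b$ exceeds a threshold depending only on $i$ and $\epsilon$.

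To prove this, fix $i$ and take any sequence of problems with $n/b\to\infty$. Then $L\to\infty$ and $\tau=o(b)$. It suffices to show that eventually $\operatorname{Var}U_i\ge cv^2$, and that the standardized $U_i$ is asymptotically normal.

As a combination of the $\tilde\gamma_j$, the statistic $U_i$ has weights at least $1/2$ on $b$ consecutive lags, all of size $o(n)$. The products in (9) are nonnegative. Keep only the first product, for these lags, with $|t-t'|\le\tau$ and $|t+j-t'-j'|\le\tau$. This contributes at least $cb\sigma^4/N=cv^2$ to the variance. The cumulants contribute at most $C\tau^2\sigma^2/N\le Cv^2/L$ in absolute value. The variance bound follows.

For normality, set $Y_t=0$ outside $[1,n]$. The contribution of one chain to $NU_i$ is $b^{-1}\sum_{t=1}^nS_tS_t'$, where

$$S_t=\sum_{0\le j<b}Y_{t-2j},\qquad S_t'=\sum_{0\le j<2b}Y_{t+4ib+j}.$$

By Lemma 5, both factors have $L^8$ norm at most $C(\sigma\sqrt b+\tau)\le C\sigma\sqrt b$. Sum the terms $b^{-1}S_tS_t'$ over consecutive groups of $b$ times, center them, and divide by $b\sigma^2$. List the resulting variables, chain after chain, as $Q_1,\dots,Q_R$. Then

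$$R\sim N/b\to\infty,\qquad R\le2M_\tau,\qquad\|Q_a\|_4\le C,\qquad\operatorname{Var}\sum_aQ_a\ge cR .$$

Each $Q_a$ depends on a window of at most $(4i+5)b$ times. For $r\ge1$, the maximal correlation between the past and the future of this list, at index distance $4i+5+r$, is therefore at most $M_\tau^{-4r}$. In particular, the variance of any subsum is at most a constant, depending on $i$, times its number of terms.

Form large blocks of $\lfloor R^{1/4}\rfloor$ terms, separated by gaps of $4i+6$ terms. The gaps have total variance $o(R)$. Replacing the large blocks by independent copies changes the characteristic function of their sum by at most $CRM_\tau^{-4}$, and its variance by at most $CR^2M_\tau^{-4}$. Both tend to zero. The fourth moments of the large blocks sum to $O(R^{7/4})=o(R^2)$. Lyapunov's theorem gives normality, and (12) is proved.

Now fix $\epsilon$ and $J$. Choose $A\ge2J+2$ larger than the thresholds in (12) for all $i\le J$. If $n\le Ab$, then $k_n\le Ab$ trivially. Otherwise, by Markov's inequality, at least half of $|U_1|,\dots,|U_J|$ exceed $\epsilon v$, except on an event of probability at most $2C_0\epsilon$.

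Let $\hat U_i$ be $U_i$ with global centering. On $\{k_n>Ab\}$, all of $\hat U_1,\dots,\hat U_J$ are positive, so

$$\sum_{i\le J}|U_i|\le\Big|\sum_{i\le J}U_i\Big|+2\sum_{i\le J}|U_i-\hat U_i| .$$

By (10), (11) and $Jb\le N$, the right side has expectation at most

$$\sigma^2M_\tau^{-4}+C\sqrt Jv+CJb\sigma^2/N\le C\sqrt Jv .$$

Hence $\Pr(k_n>Ab)\le2C_0\epsilon+C/(\epsilon\sqrt J)$. Taking $\epsilon$ small and then $J$ large proves $k_n=O_P(b)$.

**Step 5: overestimation.** On $\{k_n\le Ab\}$, nonnegativity of the $\gamma_j$ gives

$$\hat\sigma^2\le\sigma_n^2+3\max_{K\le n\wedge(2Ab+2)}\Big|\sum_{0\le j<K}(\hat\gamma_j-\mathbf E\tilde\gamma_j)\Big| .$$

Here $A$ depends only on the allowed failure probability. By (11), replacing $\hat\gamma_j$ by $\tilde\gamma_j$ costs $O_P(\Delta^2)$. Rounding $K$ down to a multiple of $h'=\lceil\tau^2/N\rceil$ costs at most $C(h'-1)\le C\Delta^2$.

Since $n/h'\le M_\tau^2$, binary expansion splits each remaining sum into at most one block from each of $CL$ dyadic levels. Blocks on one level are disjoint. By (10), the largest block sum on a level has $L^2$ norm at most $C\sqrt A\,\sigma\Delta$. Therefore

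$$\hat\sigma^2\le\sigma_n^2+O_P(L\sigma\Delta+\Delta^2),$$

which gives $\hat\sigma\le\sigma_n+O_P(L\Delta)$. Finally, $\Delta/\sqrt N=\sqrt L/M_\tau$. ∎

### B.3 Proof of Theorem 3

For $\rho=1-1/\tau$, put $\omega=\sum_{|j|<n}(1-|j|/n)\rho^{|j|}$. Then $\omega\ge1$ and $c(\tau\wedge n)\le\omega\le2\tau$.

**(a)** Let $\pi_\epsilon$ give masses $(\epsilon/2,1-\epsilon,\epsilon/2)$ to $(-1,0,1)$, and let $g(x)=x$. At each step, the chain redraws from $\pi_\epsilon$ with probability $1/\tau$ and otherwise stays put. Then $\mathrm{se}=\sqrt{\epsilon\omega/N}$.

Fix any $\epsilon\in(0,1/4]$ and let $\sqrt{\epsilon'}=\sqrt\epsilon+1/(8\sqrt{M_\tau})$. The two standard errors differ by at least $c/M_\tau$. The Kullback–Leibler divergence for one draw is at most

$$\frac{(\epsilon'-\epsilon)^2}{\epsilon'(1-\epsilon')}\le\frac1{8M_\tau}.$$

The expected number of draws in all chains is at most $2M_\tau$, and their times have the same law under both models. So the full divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's two-point argument gives the claim.

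**(b)** Put $q=M\wedge n$ and $L=\log q$. Let

$$\tau=\lceil nL/M\rceil=\lceil\Delta^2\rceil,\qquad\epsilon=c_1\sqrt{\tau L/N},$$

where $c_1\le1$ is chosen below. Let $\xi_t$ be the symmetric chain on $\{-1,1\}$ with second eigenvalue $\rho$. Let $F$ be an independent frozen sign, and take $g=(\xi+\sqrt\epsilon F)/2$. For large $q$,

$$\frac\tau n\le\frac{2L}q,\qquad\epsilon\le\frac{2L}q,\qquad n\epsilon=c_1\sqrt\tau\,\Delta,\qquad4\sigma_n^2=\omega+n\epsilon\asymp\tau .$$

We show that the estimator stops after $o(n)$ lags. Put $H=\tau\lceil q^{1/4}\rceil$ and $J=\lceil q^{1/10}\rceil$, so that $JH=o(n)$. If $\tau=1$, then $\rho^H=0$. Otherwise $M\le qL$ and $\rho^H\le\exp(-q^{1/4})$. In both cases $\rho^H$ is eventually smaller than any fixed negative power of $M$. Note also that $n/\tau\le M$.

For one chain and $1\le i\le J$, let

$$W_i=\sqrt{n/\tau}\,\{\Lambda_{2iH}(\xi,\xi)+\Lambda_{2iH+1}(\xi,\xi)\}.$$

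Lemma 1 gives $\|\Lambda_l(\xi,\xi)\|_4^2\le12n^{-1}\sum_{a<n}\rho^{a\wedge l}$. Hence $\|W_i\|_4\le C$.

The expected product of $\xi$ at four ordered times with gaps $a_1,a_2,a_3$ is $\rho^{a_1+a_3}$. All these terms are nonnegative, and those with equal lags show that $\mathbf EW_i^2\ge c$. In $\mathbf EW_iW_{i'}$ with $i\ne i'$, every term has $a_1+a_3\ge H$. So these cross moments, and also the means, are $O(M\rho^H)$. The covariance matrix of $(W_1,\dots,W_J)$ therefore has eigenvalues in $[c,C]$.

We use the following theorem of Bentkus (2003). For $M$ independent copies of a centered vector $W\in\mathbb R^J$ with identity covariance, the error of normal approximation to the normalized sum, over convex sets, is at most $CJ^{1/4}\mathbf E|W|^3/\sqrt M$. After standardization, this is $O(J^{7/4}/\sqrt M)\to0$ here.

The approximating Gaussian vector can be written as $\sqrt c\,Z+Z'$, where $Z$ is standard and $Z'$ is independent of $Z$ with bounded coordinate variances. At the index minimizing $Z$, its value is below $-c'\sqrt{\log J}$ with probability tending to one. Thus there is an absolute $c_2\in(0,1]$ such that, with probability tending to one,

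$$\min_{i\le J}\tilde\Gamma_{iH}^{\,\xi}\le-c_2\sqrt{\tau L/N},$$

where $\tilde\Gamma^{\,\xi}$ is computed from $\xi$ and averaged over the chains.

Next, $4\tilde\Gamma_k\le\tilde\Gamma_k^{\,\xi}+2\epsilon+E_k$, where the cross term $E_k$ satisfies $\|E_k\|_2\le C\sqrt{\epsilon\tau/N}$. Since $J\epsilon\to0$, we have $\max_i|E_{iH}|=O_P(\sqrt{\tau/N})$. Global centering adds at most $C|\bar Y|=O_P(\sqrt{\tau/N})$. Take $c_1=c_2/4$. Since $L\to\infty$, some $\hat\Gamma_{iH}$ is negative with probability tending to one, and then $k_n<JH$.

For large $q$, the frozen component alone contributes at least $n\epsilon/8$ to $2\sum_{k\ge JH}\bar\Gamma_k$. By (7), the estimation error is $O_P(\sqrt{\tau n/M})=O_P(n\epsilon/\sqrt L)$. Hence $\sigma_n^2-\hat\sigma^2\ge c\sqrt\tau\,\Delta$ with probability tending to one. Both claims follow because $\sigma_n\asymp\sqrt\tau\asymp\max(1,\Delta)$. ∎

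### B.4 Proof of Theorem 4

Use $L$, $\eta$ and $h$ from Appendix B.1, and put $\bar Y_m=\bar g^{(m)}-\theta$. Expanding the local centering gives, uniformly in $j$,

$$\hat\gamma_j^{\rm S}=\tilde\gamma_j+\frac1M\sum_mR_{mj}+O\big(M^{-1}+|\bar Y|\big),$$

where

$$R_{mj}=\Big(2-\frac jn\Big)\bar Y_m^2-\frac{\bar Y_m}n\sum_{t=1}^{n-j}\big(Y_t^{(m)}+Y_{t+j}^{(m)}\big)-\frac{s_m^2}n .$$

The $R_{mj}$ are bounded, have second moments at most $Cs^2/n$, and change by at most $C/n$ when $j$ increases by one. Bernstein's inequality on a grid of $M\wedge n$ lags therefore gives

$$\max_{j<n}|\hat\gamma_j^{\rm S}-\tilde\gamma_j-\mathbf ER_{1j}|=O_P(\eta). \tag{13}$$

Let $V_j=\operatorname{Var}(Y_1+\dots+Y_j)$. Direct calculation gives

$$\mathbf ER_{1j}=e_j-\frac{\mathbf Es_1^2}n,\qquad e_j=\frac{V_j+(1-j/n)V_n-V_{n-j}}{n^2}.$$

Since $\gamma_j\ge0$, the ratio $V_j/j$ is nondecreasing and at least $\gamma_0$. Hence $e_j\ge j\gamma_0/n^2$ and $0\le\mathbf Es_1^2\le\gamma_0$. Also $e_0=0$ and $e_j+e_{n-j}=V_n/n^2$. Thus

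$$-\Big(1-\frac jn\Big)\frac{\gamma_0}n\le\mathbf ER_{1j}\le e_j,\qquad\sum_{|j|<n}e_{|j|}\le\sigma_n^2. \tag{14}$$

Write $\hat\sigma^2_{\rm STAN}=\sum_{|j|<2\kappa}\hat\gamma^{\rm S}_{|j|}$, where $\kappa-1$ is the truncation index. The upper bound follows at once from (7), (13) and (14).

For the lower bound, put

$$\mu_j=(1-j/n)_+(\gamma_j-\gamma_0/n),\qquad\Gamma_k'=\mu_{2k}+\mu_{2k+1},\qquad\beta_k=\bar\Gamma_k-\Gamma_k' .$$

The sequence $(\Gamma_k')_+$ is nonincreasing. Moreover, $0\le\beta_k\le2s^2/n$ and $|\beta_{k+1}-\beta_k|\le4/n^2$.

Suppose $\kappa<n/2$, and let $l$ be the first multiple of $h$ with $l\ge\kappa$. Applying (13) and (14), then Proposition 1, and then (8), we get

$$\begin{aligned}0\ge\hat\gamma^{\rm S}_{2\kappa}+\hat\gamma^{\rm S}_{2\kappa+1}&\ge\tilde\Gamma_\kappa-\beta_\kappa-O_P(\eta)\\&\ge\tilde\Gamma_l-\beta_l-O_P(\eta)\\&\ge\Gamma_l'-\tfrac12(\Gamma_l')_+-O_P(\eta).\end{aligned}$$

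It follows that $\sum_{k\ge\kappa}(\Gamma_k')_+=O_P(n\eta)$. This is also true when $\kappa=n/2$. By (7), (13) and (14),

$$\hat\sigma^2_{\rm STAN}\ge\sum_{|j|<n}\mu_{|j|}-O_P(n\eta)=\sigma_n^2-\gamma_0-O_P(n\eta).$$

Since the retained pairs after the first are positive, we also have

$$\hat\sigma^2_{\rm STAN}\ge\hat\gamma_0^{\rm S}+2\hat\gamma_1^{\rm S}\ge(1-3/n)\gamma_0-O_P(n\eta).$$

Averaging these two inequalities and using $\gamma_0\le\sigma_n^2$ proves the lower bound.

For a frozen sign, $\hat\sigma^2_{\rm STAN}=(2n-1)\widehat B/n$ and $\sigma_n^2=n$. As $M\to\infty$, their ratio approaches $2-1/n$ in probability, uniformly in $n$. For bounded $M$, the estimator is zero with probability bounded away from zero. So the constant $2$ is sharp, and uniform consistency fails along every sequence.

Finally, let $g=(\xi+\sqrt{a/n}\,F)/2$, where the $\xi_t$ are independent uniform signs, $F$ is a frozen sign, and $0<a<1-3/n$. As $M\to\infty$,

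$$4\hat\gamma_j^{\rm S}\to\mathbf 1\{j=0\}+\frac an-\frac{n-j}{n^2}.$$

The pair at lags $2$ and $3$ has a negative limit. Hence $4\hat\sigma^2_{\rm STAN}$ converges to $1+O(1/n)$, whereas $4\sigma_n^2=1+a$. Letting $n\to\infty$ and then $a\uparrow1$ shows that the constant $1/2$ is sharp. ∎
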